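# One Bit per Dimension: Discounting Limits the Capacity of Accurate Contrastive Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a $k$-dimensional contrastive representation know about the future? Analyses of temporal contrastive learning often assume that a critic built from two vectors in $\mathbb R^k$ equals the log probability ratio of a discounted future state. For general pairs of variables, such a critic can be exact while carrying arbitrarily much information. In this paper, we show that discounting changes this. For every stationary Markov process, if the critic is uniformly accurate to within $o(k)$, then the present and the discounted future share at most $(1+o(1))k$ bits. Both the constant and the error tolerance are optimal. The key idea is that discounting makes the representations approximately antipodal, so that an information-theoretic version of the Danzer–Grünbaum packing argument applies. For processes with constant conductance, the capacity drops to $\Theta(\sqrt k)$. When positives come from a bounded time window, it is infinite already in one dimension, with bounded error.

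## 1 Introduction

Temporal contrastive learning trains a critic to distinguish the future of a state from an unrelated state. Eysenbach et al. [1] derive closed-form predictions and plans from such a critic. One of their two assumptions is that $e^{-\frac12\|A\psi(x)-\psi(y)\|^2}$ is proportional to the probability ratio of the discounted state occupancy measure. Here $\psi$ maps states to $\mathbb R^k$, and inference is cheap because $k$ is small. How predictable can a process be if this assumption holds, even approximately?

One might expect no limit, since a real coordinate can store arbitrarily many bits. However, a discounted future is not an arbitrary conditional distribution. The lag is memoryless, so a process that passes through a state inherits that state's future. This constrains the geometry of the representations.

Our main result (Theorem 1) turns the constraint into a capacity bound: *an accurate critic for a discounted future carries at most one bit per dimension, up to lower-order terms.* The bound holds on general state spaces. It needs no reversibility or mixing, and it does not grow with the horizon or with the norm of the representations. Our first step is to show that the representations are antipodal on average (Lemma 1). We also show that rapidly mixing processes need a dimension quadratic in the information (Theorem 2). Section 5 gives matching constructions, and shows that the limit comes from the tail of the lag distribution.

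## 2 Related Work

**Inference with contrastive representations.** Discounted positives are standard in contrastive reinforcement learning [2]. The linear interpolation formula of [1] and the spherical formula of Park et al. [3] both assume an exact critic. We keep this assumption only approximately, and we do not assume a Gaussian or uniform marginal.

**Expressivity of critics.** Li et al. [4] bound the excess contrastive risk in dimension $k$ by a spectral tail of the log ratio. Gulati et al. [5] show that a dot product in $d+2$ dimensions is exact for jointly Gaussian $d$-dimensional variables. Dimension alone therefore does not bound information. Zheng et al. [6] prove that exact forward-backward representations need one dimension per state-action pair. Those representations factor the ratio itself, and the rank argument does not apply to its logarithm: our exact examples have exponentially many states. We know of no earlier bound on mutual information in terms of critic dimension that holds for all discounted Markov processes.

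**Temporal distances.** On discrete state spaces, the normalized log occupancy measure satisfies a triangle inequality. This gives the Green metric [7] and the successor distance of Myers et al. [8]. In matrix theory it is the path product property of inverse M-matrices [9]. It is the starting point of our analysis, although it can fail in our setting.

**Antipodal sets.** A set in $\mathbb R^k$ is *antipodal* if any two of its points lie on distinct parallel supporting hyperplanes. Danzer and Grünbaum [10] proved that such a set has at most $2^k$ points, by packing translates of its convex hull. Gerencsér and Harangi [11] constructed $2^{k-1}+1$ points in $\mathbb R^k$ that determine only acute angles. Our upper bound extends the packing argument to distributions that are antipodal only on average. Our lower bound uses their construction.

## 3 Preliminaries

Let $P$ be a Markov kernel on a standard Borel space, with stationary distribution $\mu$. Positives are sampled after an independent lag $T$, with $w_t=\Pr(T=t)$. The future of $x$ has law
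$$K_x=\sum_{t\ge0}w_tP^t(x,\cdot).$$
A positive pair is $(X,Y)$ with $X\sim\mu$ and $Y\sim K_X$, so both marginals equal $\mu$. Its mutual information is $I(X;Y)=\mathbb E\,\mathrm{KL}(K_X\|\mu)$. Logarithms are natural, so one bit is $\log2$.

**Critics.** We consider critics
$$f(x,y)=\langle\phi(x),\psi(y)\rangle+a(x)+b(y),$$
where $\phi,\psi$ are measurable maps into $\mathbb R^k$, the biases $a,b$ are measurable, and $\mathbb E_\mu\|\psi\|^2<\infty$. Expanding the square shows that this includes the critic of [1], for every matrix $A$ and every norm constraint.

### 3.1 Key assumptions

The first assumption says that the lag is approximately memoryless.

**Assumption 1.** There are $\theta\in(0,1]$ and $\sigma\ge0$ such that
$$w_{s+t}\ge e^{-\sigma}\,w_t\,\Pr(T\ge s)^{1/\theta}\qquad\text{for all }s,t\ge0 .$$

The geometric lag $w_t=(1-\gamma)\gamma^{t-t_0}$ on $t\ge t_0$ satisfies this with $\theta=1$ and $\sigma=t_0\log(1/\gamma)$. The occupancy measure of [1] has $t_0=0$, and sampling strictly later states gives $t_0=1$. An exponential lag in continuous time is a geometric sum of shorter exponential lags, so it is covered with $t_0=1$ and $\gamma=\frac12$.

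The second assumption relaxes the probability-ratio assumption of [1].

**Assumption 2.** Each $K_x$ has a density $r(x,\cdot)$ with respect to $\mu$, and
$$|\log r(x,y)-f(x,y)|\le\varepsilon\qquad\text{for all }x,y .$$

We call such a critic *$\varepsilon$-accurate*, and *exact* if $\varepsilon=0$. The two assumptions enter our error terms through
$$\Lambda=(8\varepsilon+3\sigma+3)/\theta .$$

## 4 Discounting Limits Representations to One Bit per Dimension

We begin with a special case that explains the constant (Section 4.1). We then identify what survives in general (Section 4.2), before stating the main result (Section 4.3).

### 4.1 A Finite, Exact Warm-up

Suppose that the chain is finite, the lag is geometric with $t_0=0$, and the critic is exact. Let $\tau_z$ be the hitting time of $z$. The Markov property gives $K_x(z)=\mathbb E_x[\gamma^{\tau_z}]K_z(z)$ and $\mathbb E_{x'}[\gamma^{\tau_z}]\ge\mathbb E_{x'}[\gamma^{\tau_x}]\,\mathbb E_x[\gamma^{\tau_z}]$. These yield the known triangle inequality
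$$r(x',x)\,r(x,z)\le r(x',z)\,r(x,x),$$
which is strict for $z=x'\ne x$. After taking logarithms, the biases cancel:
$$\langle\phi(x)-\phi(x'),\ \psi(z)-\psi(x)\rangle\le0\qquad\text{for all }x,x',z. \tag{1}$$
Over the representations, the functional $\phi(x)-\phi(x')$ is therefore maximized at $\psi(x)$ and minimized at $\psi(x')$, with distinct values. The representations are antipodal, so by [10] there are at most $2^k$ states.

When $\phi=\psi$, inequality (1) forbids obtuse angles. No representation then lies inside the ball whose diameter joins two others. In particular, every interpolated point has one of the two endpoints as a nearest neighbor.

This argument is fragile. It needs the lag to have an atom at zero, the state space to be discrete, and the critic to be exact. In general the number of states is unbounded, so we bound information instead.

### 4.2 Representations Are Antipodal on Average

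Write $F(x,u)=\langle\phi(x),u\rangle+a(x)$ for $u\in\mathbb R^k$. Let $S$ be the support of the law of $\psi(X)$, and let $\bar S$ be its closed convex hull. Let $m_x=\int\psi\,dK_x$ be the mean future representation.

**Lemma 1.** *Under Assumptions 1 and 2, there are a set $G$ with $\mu(G)=1$ and affine functions $\lambda_x:\bar S\to[0,\infty)$, for $x\in G$, with the following properties. For all $x,x'\in G$ and $u\in\bar S$, we have $m_x\in\bar S$,*
$$\theta\,[F(x,u)-F(x',u)]\le F(x,m_x)-F(x',m_x)+\lambda_x(u), \tag{2}$$
*and $\mathbb E\,\lambda_X(u)=\theta\Lambda$.*

For $\theta=1$, inequality (2) reads $\langle\phi(x)-\phi(x'),u-m_x\rangle\le\lambda_x(u)$. This is (1) with a slack. For each fixed $u$, the mean slack does not depend on the dimension. The proof is in Appendix A.2.

### 4.3 Capacity for Arbitrary Processes

**Theorem 1.** *Under Assumptions 1 and 2,*
$$I(X;Y)\le k\log(1+1/\theta)+7\max\{k^{3/4}\Lambda^{1/4},\ \Lambda\}.$$
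*In particular, for a geometric lag with $t_0=0$, or with $t_0=1$ and $\gamma\ge\frac12$,*
$$I(X;Y)\le k\log2+O\big(k^{3/4}(1+\varepsilon)^{1/4}+\varepsilon\big),$$
*with an absolute implied constant.*

The proof (Appendix A.3) reveals two noisy versions of $m_X$. The first is a randomized Danzer–Grünbaum packing and costs about $k$ bits. It does not suffice alone, because it evaluates the slack at a point that depends on $X$, where Lemma 1 gives no bound on the mean. The second version carries $m_X$ with the *opposite sign* and costs $o(k)$ bits. It lets us use the nonnegativity of the slack to remove that dependence.

Three examples illustrate the bound.

**Example 1: inexact critics.** The critic may misestimate every probability ratio by a factor $e^{o(k)}$. The bound is still $(1+o(1))k$ bits.

**Example 2: delayed positives.** Shifting the successor measure has been proposed as a way to make it nearly low-rank [12]. A delay of $o(k)$ horizons, meaning $t_0\log(1/\gamma)=o(k)$, leaves the leading term unchanged.

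**Example 3: the Gaussian model.** In the model of [1], the future representation has marginal covariance $c\,\mathrm{Id}$ and conditional covariance $\frac c{c+1}\mathrm{Id}$. This amounts to $\frac k2\log(1+c)$ nats. By data processing, representations with an $o(k)$-accurate critic can come within $o(k)$ of this amount only if $c\le3+o(1)$. Plain interpolation is derived in [1] for large $c$, which lies outside this range.

### 4.4 Capacity for Mixing Processes

Define the conductance of the positive pair by
$$\Phi=\inf_{0<\mu(B)\le1/2}\Pr(Y\notin B\mid X\in B).$$

**Theorem 2.** *Under Assumptions 1 and 2, if $\Phi>0$ then*
$$I(X;Y)\le\frac{\Lambda\sqrt k}{\Phi}+2\varepsilon .$$

The proof is in Appendix A.4. For a fixed lag and accuracy, constant conductance forces $k=\Omega(I(X;Y)^2)$. Storing a constant number of bits per dimension requires $\Phi=O(k^{-1/2})$.

## 5 Matching Constructions

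Both bounds are attained, in the senses below, by the simplest critic of [1]:
$$f(x,y)=-\tfrac12\|\psi(x)-\psi(y)\|^2+\text{const}. \tag{3}$$

### 5.1 Discounted Lags

**Theorem 3.** *Fix a lag with $\mathbb ET>0$ and a finite exponential moment. There are constants $c_0,C_0>0$, depending only on the lag, such that finite reversible chains with critics of the form (3) in $\mathbb R^k$ achieve each of the following.*

*(a) For every $k\ge2$: an exact critic with $I(X;Y)\ge(k-1)\log2$.*

*(b) For every $k\ge2$ and $\varepsilon\ge0$: an $\varepsilon$-accurate critic with $I(X;Y)\ge k\log2+\varepsilon-C_0$.*

*(c) For every $k\ge C_0$: an exact critic with $\Phi\ge c_0$ and $I(X;Y)\ge c_0\sqrt k$.*

For a fixed lag, let $\mathrm{Cap}(k,\varepsilon)$ be the supremum of $I(X;Y)$ over stationary Markov processes that have an $\varepsilon$-accurate critic in dimension $k$.

**Corollary 1.** *Suppose that $w_t>0$ exactly for $t\ge t_0$, and that $w_{t+1}/w_t\to\gamma\in(0,1)$. Then*
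$$\mathrm{Cap}(k,\varepsilon_k)=(1+o(1))\,k\log2\quad\text{if and only if}\quad\varepsilon_k=o(k).$$

This also covers the sum of any fixed number of geometric lags, which is the lag between the endpoints of a multi-waypoint plan in [1]. The proofs are in Appendix A.5.

### 5.2 Bounded Windows

Cutting off the tail of the lag removes the limit.

**Proposition 1.** *Suppose that $1\le T\le H$ and $w_H>0$, and let $\varepsilon=\frac12\log(6\sqrt H/w_H)$. Then $\mathrm{Cap}(1,\varepsilon)=\infty$, even for critics of the form (3).*

The example is reflected Brownian motion in a long corridor (Appendix A.6).

## 6 Discussion

Assuming that a critic encodes a discounted probability ratio places a strong constraint on the data. The present and the future can then share only about one bit per representation dimension, and only $O(\sqrt k)$ bits if the process mixes quickly. This suggests that explanations of successful low-dimensional planning should allow for critics that are inaccurate on some pairs, or for truncated lags.

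**Limitations.** Assumption 2 concerns all pairs, including distant ones. A small excess infoNCE loss does not imply it, and we prove no bound under that weaker condition. We also require stationarity. The lower-order term in Theorem 1 is not optimized, and it exceeds the leading term at the dimensions used in practice. Its true order remains open, as does the optimal dependence on $\Phi$ in Theorem 2.

## A Proofs

Throughout, set
$$\kappa=2\varepsilon+\sigma,\qquad\Delta_u(x,y)=\theta\,[F(y,u)-F(x,u)].$$
We write $z_+$ and $z_-$ for the positive and negative parts of $z$, and $Kg(x)=\int g\,dK_x$.

### A.1 The Critic Rarely Increases Along a Trajectory

The first lemma is a variant of the maximal inequality for nonnegative supermartingales.

**Lemma 2.** *For every state $x$, every $u\in S$ and every real $v$,*
$$K_x\{y:\Delta_u(x,y)>\kappa+v\}\le e^{-v}.$$
*Consequently, under $K_x$ the function $\Delta_u(x,\cdot)_+$ has mean at most $\kappa+1$ and $L^2$ norm at most $\kappa+\sqrt2$.*

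*Proof.* Let $g\ge0$ be measurable and let $\alpha>0$. Run the chain $(X_t)$ from $x$, and let $\tau$ be the first $t\ge0$ with $Kg(X_t)\ge\alpha$. Put $\bar w(s)=\Pr(T\ge s)$ and $\bar w(\infty)=0$. Then
$$
\begin{aligned}
Kg(x)&\overset{(a)}{\ge}\sum_{s\ge0}\mathbb E\Big[\mathbf 1_{\tau=s}\sum_{t\ge0}w_{s+t}\,g(X_{s+t})\Big]\\
&\overset{(b)}{\ge}e^{-\sigma}\sum_{s\ge0}\bar w(s)^{1/\theta}\,\mathbb E\big[\mathbf 1_{\tau=s}Kg(X_s)\big]\\
&\overset{(c)}{\ge}e^{-\sigma}\alpha\,\big(\mathbb E\,\bar w(\tau)\big)^{1/\theta}.
\end{aligned}
$$
In (a) we dropped the times before $\tau$. In (b) we used Assumption 1 and the Markov property. In (c) we used the definition of $\tau$ and Jensen's inequality. Since $\mathbb E\,\bar w(\tau)=\Pr(\tau\le T)\ge K_x\{Kg\ge\alpha\}$, we obtain
$$K_x\{Kg\ge\alpha\}\le\big(e^\sigma Kg(x)/\alpha\big)^\theta. \tag{4}$$

The set $B_n=\{z:\|\psi(z)-u\|<1/n\}$ has positive measure because $u\in S$. Let $g_n=e^{-b}\mathbf 1_{B_n}/\mu(B_n)$. By Assumption 2, for every $y$,
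$$|\log Kg_n(y)-F(y,u)|\le\varepsilon+\|\phi(y)\|/n .$$
Suppose that $\Delta_u(x,y)>\kappa+v$. Then $F(y,u)-F(x,u)>2\varepsilon+\sigma+v/\theta$, so $Kg_n(y)\ge e^{\sigma+v/\theta}Kg_n(x)$ for all large $n$. For each $n$, the set of $y$ satisfying this last inequality has $K_x$-measure at most $e^{-v}$, by (4). Fatou's lemma gives the tail bound. Integrating it gives the moment bounds. ∎

### A.2 Proof of Lemma 1: Antipodality on Average

*Proof.* **Defining the slack.** Fix $u\in S$ and clip $F(\cdot,u)$ to $[-M,M]$. The increment of the clipped function from $X$ to $Y$ has mean zero, because $X$ and $Y$ have the same law. As $M\to\infty$, its positive and negative parts increase to those of the unclipped increment. By Lemma 2, $\Delta_u(X,Y)$ is therefore integrable with mean zero. Since $\Delta_u$ is affine in $u$, the same holds on the affine hull of $S$.

Choose a finite affine basis of that hull from $S$. Let $G$ be the set of $x$ for which $\psi$, and $\Delta_u(x,\cdot)$ for each basis point $u$, are $K_x$-integrable. Then $\mu(G)=1$. For $x\in G$ we have $m_x\in\bar S$, because $K_x\ll\mu$. Define the affine functions
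$$\ell_x(u)=\kappa+1-\int\Delta_u(x,y)\,K_x(dy),\qquad\lambda_x(u)=2\ell_x(u)+\kappa+2\varepsilon+1 .$$
Then $\mathbb E\,\lambda_X(u)=3\kappa+2\varepsilon+3=\theta\Lambda$. For $u\in S$, Lemma 2 gives
$$\ell_x(u)\ge\int\Delta_u(x,y)_-\,K_x(dy)\ge0. \tag{5}$$
Hence $\lambda_x\ge0$ on $S$, and so on $\bar S$.

**Comparing two states.** Fix $x,x'\in G$ and $u\in S$. Put $t=\Delta_u(x',x)$, which is the left side of (2), and note that $\Delta_u(x',y)=t+\Delta_u(x,y)$. Let $q(y)=-2\Delta_u(x,y)_-$. Lemma 2 at $x'$ gives
$$\int e^q\,dK_{x'}=\int_0^\infty2e^{-2v}\,K_{x'}\{\Delta_u(x',\cdot)>t-v\}\,dv\le2e^{\kappa-t}.$$
The Donsker–Varadhan inequality and (5) now give
$$\mathrm{KL}(K_x\|K_{x'})\ge\int q\,dK_x-\log\int e^q\,dK_{x'}\ge t-2\ell_x(u)-\kappa-\log2 .$$
In the other direction, Assumption 2 gives
$$\mathrm{KL}(K_x\|K_{x'})\le F(x,m_x)-F(x',m_x)+2\varepsilon. \tag{6}$$
Together these prove (2) for $u\in S$. Both sides of (2) are affine in $u$, so it extends to $\bar S$. ∎

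We record one consequence for later. Define
$$J(x,x')=\langle\phi(x)-\phi(x'),\ m_x-m_{x'}\rangle .$$
Adding (6) to the same inequality with $x$ and $x'$ exchanged gives
$$\mathrm{KL}(K_x\|K_{x'})+\mathrm{KL}(K_{x'}\|K_x)\le J(x,x')+4\varepsilon. \tag{7}$$

### A.3 Proof of Theorem 1: Capacity for Arbitrary Processes

We need a volume bound of Rogers–Shephard type [13]. It follows from Godbersen's inequality [14], but the form we need has a short direct proof.

**Lemma 3.** *For a convex body $Q\subset\mathbb R^j$ and $\eta>0$, we have $|Q-\eta^2Q|\le(1+\eta)^{2j}|Q|$.*

*Proof.* Let $s=1/(1+\eta)$, so that $1-s=s\eta$. Let $h(z)=|\{v\in Q:z+\eta v\in Q\}|$. By Fubini's theorem, $\int h=|Q|^2$. Suppose that $z=s(q-\eta^2q')$ with $q,q'\in Q$. For every $v\in Q$,
$$z+\eta\big((1-s)q'+sv\big)=sq+(1-s)v\in Q .$$
Thus $h\ge s^j|Q|$ on $s(Q-\eta^2Q)$. Integrating gives $s^{2j}|Q-\eta^2Q|\,|Q|\le|Q|^2$. ∎

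*Proof of Theorem 1.* Fix $\eta>0$ and let $\rho=(1+\eta)/\theta$.

**Truncation.** Let $G_n=\{x\in G:\|m_x\|\le n\}$, with $n$ large enough that $\mu(G_n)>0$. Until the last step, draw $X$ from $\mu_n=\mu(\cdot\mid G_n)$ and $Y$ from $K_X$, and write $I_n$ for their mutual information. For every $u\in\bar S$, nonnegativity of the slack gives
$$\mathbb E\,\lambda_X(u)\le\theta\Lambda_n,\qquad\text{where }\Lambda_n=\Lambda/\mu(G_n). \tag{8}$$
Let $Q=\{u\in\bar S:\|u\|\le n\}$, a compact convex set that contains $m_X$. We measure volumes in the dimension $j\le k$ of $Q$, using counting measure if $j=0$.

**Two noisy observations.** Let $U$ and $V$ be uniform on $Q$, independent of each other and of $(X,Y)$. Define
$$Z=\big(U+\rho\,m_X,\ \ V-\eta^2m_X\big).$$
Given $X$, the variable $Z$ is uniform on a translate of $Q\times Q$ inside the fixed set $D=(1+\rho)Q\times(Q-\eta^2Q)$. Comparing with the uniform law on $D$ and using Lemma 3,
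$$I(X;Z)\le\log\frac{|D|}{|Q|^2}\le k\log(1+\rho)+2k\log(1+\eta)\le k\log(1+1/\theta)+3k\eta. \tag{9}$$

**The remaining information.** Let $(X',U',V')$ be a conditionally independent copy of $(X,U,V)$ given $Z$. The two triples are exchangeable and produce the same value of $Z$. Therefore
$$U'-U=\rho\,(m_X-m_{X'})=\frac\rho{\eta^2}\,(V-V'). \tag{10}$$
Write $J=J(X,X')$. Apply (2) at $(X,X',U')$ and at $(X',X,U)$, and add. The left side is $\theta\langle\phi(X)-\phi(X'),U'-U\rangle$, which equals $(1+\eta)J$ by (10). The right side is $J+\lambda_X(U')+\lambda_{X'}(U)$. Hence
$$\eta J\le\lambda_X(U')+\lambda_{X'}(U). \tag{11}$$

We cannot apply (8) to $U'$, which depends on $X$. However, $\lambda_X$ is affine and nonnegative on $Q$, so (10) gives
$$\lambda_X(U')=\lambda_X(U)+\frac\rho{\eta^2}\big[\lambda_X(V)-\lambda_X(V')\big]\le\lambda_X(U)+\frac\rho{\eta^2}\lambda_X(V).$$
Both $U$ and $V$ are independent of $X$. By (8),
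$$\mathbb E\,\lambda_X(U')\le\Lambda_n\Big(1+\frac{1+\eta}{\eta^2}\Big).$$
By exchangeability, the same bound holds for $\mathbb E\,\lambda_{X'}(U)$. It follows that
$$I(X;Y\mid Z)\overset{(a)}{\le}\mathbb E\,\mathrm{KL}(K_X\|K_{X'})\overset{(b)}{\le}\tfrac12\mathbb EJ+2\varepsilon\overset{(c)}{\le}\Lambda_n(\eta^{-1}+\eta^{-2}+\eta^{-3})+2\varepsilon. \tag{12}$$
In (a) we used convexity of the KL divergence, since the law of $Y$ given $Z$ is $\mathbb E[K_{X'}\mid Z]$. In (b) we used exchangeability and (7). In (c) we used (11).

**Removing the truncation.** The chain rule gives $I_n\le I(X;Z)+I(X;Y\mid Z)$. Stationarity gives $\mu_nK\le\mu/\mu(G_n)$, so
$$\int\mathrm{KL}(K_x\|\mu)\,\mu_n(dx)=I_n+\mathrm{KL}(\mu_nK\|\mu)\le I_n-\log\mu(G_n).$$
Let $n\to\infty$ and use monotone convergence. By (9) and (12), the original pair satisfies
$$I(X;Y)\le k\log(1+1/\theta)+3k\eta+\Lambda(\eta^{-1}+\eta^{-2}+\eta^{-3})+2\varepsilon .$$
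Take $\eta=(\Lambda/k)^{1/4}$. Each of $k\eta$, $\Lambda\eta^{-1}$, $\Lambda\eta^{-2}$, $\Lambda\eta^{-3}$ and $2\varepsilon$ is then at most $\max\{k^{3/4}\Lambda^{1/4},\Lambda\}$, which proves the first claim. For the geometric lags in the second claim, $\theta=1$ and $\Lambda\le8\varepsilon+6$. ∎

### A.4 Proof of Theorem 2: Capacity for Mixing Processes

*Proof.* **A variance bound.** We use Cheeger's argument [15] with one-sided increments. Fix $u\in S$. Let $g$ be $F(\cdot,u)$ minus a median, clipped to $[-M,M]$, and let $h=g|g|$. Equal marginals imply $\Pr(X\in B,Y\notin B)=\Pr(X\notin B,Y\in B)$ for every $B$. Since $h$ has median zero,
$$\mathbb E\big(h(Y)-h(X)\big)_+=\int_{\mathbb R}\Pr\big(h(X)\le s<h(Y)\big)\,ds\ge\Phi\,\mathbb E|h(X)|=\Phi\|g\|_2^2 .$$
On the other hand,
$$\big(h(Y)-h(X)\big)_+\le\big(g(Y)-g(X)\big)_+\big(|g(X)|+|g(Y)|\big).$$
By Lemma 2, the first factor on the right has $L^2$ norm at most $(\kappa+\sqrt2)/\theta\le\Lambda/2$. Cauchy–Schwarz gives $\Phi\|g\|_2^2\le\Lambda\|g\|_2$. Letting $M\to\infty$,
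$$\operatorname{Var}F(X,u)\le\Lambda^2/\Phi^2\qquad\text{for all }u\in S. \tag{13}$$

**From variance to information.** Restrict to the affine hull of $S$, which does not increase $k$. Choose affine coordinates in which $\psi(X)$ has mean zero and identity covariance, absorbing the change into $\phi$ and $a$. Applying (13) at an affine basis shows that $\phi$ and $a$ are square-integrable. Averaging (13) over $u$ drawn from the law of $\psi(X)$ gives
$$\mathbb E\|\phi(X)-\mathbb E\phi\|^2+\operatorname{Var}a(X)\le\Lambda^2/\Phi^2 .$$
Let $X'$ be an independent copy of $X$. By convexity, (7) and Cauchy–Schwarz,
$$I(X;Y)\le\tfrac12\mathbb EJ(X,X')+2\varepsilon=\mathbb E\langle\phi(X)-\mathbb E\phi,\ \psi(Y)\rangle+2\varepsilon\le\frac{\Lambda\sqrt k}\Phi+2\varepsilon .$$
∎

### A.5 Proofs of Theorem 3 and Corollary 1

We first give a condition under which a matrix is proportional to the probability ratio of a chain. It adapts to general lags the idea that a sufficiently strict path product property yields an inverse M-matrix [9].

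**Lemma 4.** *For a lag as in Theorem 3, there is $\delta\in(0,\frac12]$ with the following property. Let $W=\mathrm{Id}+M$, where $M$ is symmetric, with zero diagonal and positive off-diagonal entries. Suppose that*
$$\sum_yM_{xy}\le\delta\quad\text{for all }x,\qquad(M^2)_{xy}\le\delta M_{xy}\quad\text{for all }x\ne y. \tag{14}$$
*Then $p=W^{-1}\mathbf 1$ has entries in $[1-\delta,1]$, and there is a reversible chain with $\mu\propto p$ and $K_{xy}=W_{xy}p_y$. In particular, $r$ is a constant multiple of $W$.*

*Proof.* The Neumann series gives $\|p-\mathbf 1\|_\infty\le\delta/(1-\delta)\le1$, so $p\ge0$. The identity $p=\mathbf 1-Mp$ then gives $1-\delta\le p\le1$. The matrix $K_{xy}=W_{xy}p_y$ is stochastic and reversible with respect to $p$.

Let $E$ be the entrywise absolute value of $K-\mathrm{Id}$. Then $E_{xx}=\sum_{z\ne x}E_{xz}\le\delta$, so $(E^2)_{xx}\le2\delta E_{xx}$. For $x\ne y$,
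$$(E^2)_{xy}\le2\delta E_{xy}+(M^2)_{xy}\,p_y\le3\delta E_{xy}.$$
By induction, $|(K-\mathrm{Id})^j|\le E^j\le(3\delta)^{j-1}E$ entrywise.

The function $z\mapsto\sum_tw_t(1+z)^t-1$ is analytic near zero, vanishes there, and has derivative $\mathbb ET>0$. Let $\sum_{j\ge1}c_jz^j$ be its local inverse, so that $c_1>0$. Define
$$P=\mathrm{Id}+\sum_{j\ge1}c_j(K-\mathrm{Id})^j .$$
We have $\|K-\mathrm{Id}\|_{\infty\to\infty}\le2\delta$. For $\delta$ small enough, depending only on the lag, the series therefore converges and $\sum_tw_tP^t=K$. Decrease $\delta$ until $\sum_{j\ge2}|c_j|(3\delta)^{j-1}<c_1$ and $2c_1\delta\le1$. Then the off-diagonal entries of $P$ are positive, and $P_{xx}\ge1-2c_1E_{xx}\ge0$. As a power series in $K-\mathrm{Id}$ with constant term $\mathrm{Id}$, the matrix $P$ has unit row sums and is reversible with respect to $p$. ∎

*Proof of Theorem 3(a).* By [11], there are $n=2^{k-1}+1$ points $v_x\in\mathbb R^k$ such that
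$$\|v_x-v_z\|^2+\|v_z-v_y\|^2>\|v_x-v_y\|^2\qquad\text{for all distinct }x,y,z.$$
Put $\psi(x)=Lv_x$ and $W_{xy}=e^{-\frac12\|\psi(x)-\psi(y)\|^2}$. As $L\to\infty$, the row sums of $M$ tend to zero, and so does $(M^2)_{xy}/M_{xy}$ for $x\ne y$. For large $L$, Lemma 4 thus gives a chain for which (3) is exact. In the limit, $K\to\mathrm{Id}$ and $\mu$ becomes uniform. Hence $I(X;Y)\to\log n>(k-1)\log2$. ∎

*Proof of Theorem 3(b).* Let $\delta'=\delta/3$ and $m=\lfloor\delta'e^{2\varepsilon}\rfloor$. If $m=0$, then $\varepsilon$ is bounded in terms of the lag, and (a) suffices. Otherwise, attach a label $i\in\{1,\dots,m\}$ to each state of (a), and set $\psi(x,i)=\psi(x)$. Define $W'=\mathrm{Id}+M'$ by
$$M'_{(x,i),(x,j)}=\delta'/m\quad(i\ne j),\qquad M'_{(x,i),(y,j)}=M_{xy}/m\quad(x\ne y).$$
As $L\to\infty$, the row sums of $M'$ are at most $\delta'+o(1)$. Off the diagonal, $M'^2\le(2\delta'+o(1))M'$. Indeed, intermediate states that share a first coordinate with an endpoint contribute at most $2\delta'M'$, and the others contribute $o(1)M'$. So Lemma 4 applies for large $L$.

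Every ratio $W'_{(x,i),(y,j)}/W_{xy}$ lies in $[\delta'/m,1]$. With a suitable constant, the critic (3) therefore has error at most $\frac12\log(m/\delta')\le\varepsilon$.

As $L\to\infty$, the law $\mu$ becomes uniform and the probability that $K$ changes the first coordinate tends to zero. In the limit, $K$ changes the label with probability at most $\delta'$. The limiting information is thus at least
$$\log n+(1-\delta')\log m-\log2 .$$
Since $1-\delta'\ge\frac12$ and $\log m\ge2\varepsilon-\log(2/\delta')$, the claim follows. ∎

*Proof of Theorem 3(c).* We use the one-hot encoding of a Reed–Solomon code [16]. Let $C=e^3/\delta$, and choose a prime $q\in[\sqrt k/2,\sqrt k]$. Let $d$ be the largest integer with $Cq^d\le2^q$. For large $k$, we have $1\le d\le q$. The states are the $n=q^d$ polynomials over $\mathbb F_q$ of degree less than $d$.

Put $\beta=q^{-1}\log(Cn)\le\log2$. Let $\psi(x)\in\mathbb R^{q^2}\subseteq\mathbb R^k$ be $\sqrt\beta$ times the indicator of the graph of $x$, and define $W$ from $\psi$ as in (a). If $R(z)$ denotes the number of roots of $z$ in $\mathbb F_q$, then
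$$M_{xy}=\frac{e^{\beta R(x-y)}}{Cn}\ge\frac1{Cn}\qquad(x\ne y).$$

For $j<d$, exactly $q^{d-j}$ states vanish on any given $j$ points. No nonzero state has $d$ roots. Hence $\sum_{z\ne0}\binom{R(z)}j\le n/j!$ for all $j$, and the binomial theorem gives
$$\sum_{z\ne0}\alpha^{R(z)}\le ne^{\alpha-1}\qquad(\alpha\ge1).$$
Taking $\alpha=2$ bounds the row sums of $M$ by $e/C\le\delta$. Taking $\alpha=4$ and using Cauchy–Schwarz,
$$(M^2)_{xy}\le\frac{e^3}{C^2n}=\frac\delta{Cn}\le\delta M_{xy}\qquad(x\ne y).$$
Lemma 4 gives a chain for which (3) is exact.

The row sums of $W$ are equal, so $p$ is constant and $\mu$ is uniform. Since $p\ge\frac12$, we have $r\ge1/(2C)$ everywhere, and hence $\Phi\ge1/(4C)$. We also have $K_{xx}\ge\frac12$, so each $K_x$ has entropy at most $\log2+\frac12\log n$. Thus $I(X;Y)\ge\frac12\log n-\log2$. Maximality of $d$ gives $\log n\ge q\log2-\log(Cq)$, which completes the proof. ∎

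*Proof of Corollary 1.* Fix $\theta\in(0,1)$. Choose $0<\gamma_1<\gamma<\gamma_2<1$ with $\gamma_2^{1/\theta}\le\gamma_1$. The ratios $w_{t+1}/w_t$ for $t\ge t_0$ are positive, and all but finitely many lie in $[\gamma_1,\gamma_2]$. So there are constants $c',C'>0$ such that
$$w_{s+t}\ge c'\gamma_1^sw_t\quad\text{and}\quad\Pr(T\ge s)\le C'\gamma_2^s\qquad\text{for all }s,t\ge0 .$$
Assumption 1 therefore holds with this $\theta$ and some finite $\sigma$. If $\varepsilon_k=o(k)$, Theorem 1 gives $\limsup_k\mathrm{Cap}(k,\varepsilon_k)/k\le\log(1+1/\theta)$. Now let $\theta\to1$.

The lag has positive mean and a finite exponential moment. Theorem 3(b) thus gives $\mathrm{Cap}(k,\varepsilon_k)\ge k\log2+\varepsilon_k-C_0$. This proves both the matching lower bound and the converse. ∎

### A.6 Proof of Proposition 1: Bounded Windows

*Proof.* Take reflected Brownian motion on $[0,N]$, with $N\ge\sqrt H$, observed at integer times. Its stationary law is uniform. Let $g_t$ be the density of $\mathcal N(0,t)$. By the method of images, the transition density at time $t$ is $\sum_{i\in\mathbb Z}g_t(y_i-x)$, where $y_i\in[iN,(i+1)N]$ is a reflected image of $y=y_0$.

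The folding map from $\mathbb R$ to $[0,N]$ is 1-Lipschitz, so $|y_i-x|\ge|y-x|$. We also have $|y_i-x|\ge(|i|-1)N$ and $|y-x|\le N$. For $1\le t\le H$, it follows that
$$1\le\frac{\sum_ig_t(y_i-x)}{g_t(y-x)}\le5+2\sum_{i\ge3}e^{-((i-1)^2-1)/2}\le6 .$$
Averaging over the lag gives
$$\frac{w_H}{\sqrt H}\le\frac{\sqrt{2\pi}}N\,e^{(x-y)^2/(2H)}\,r(x,y)\le6 .$$
So the critic (3), with $\psi(x)=x/\sqrt H$ and a suitable constant, is $\varepsilon$-accurate.

The Lipschitz property also gives $\mathbb E(Y-X)^2\le H$. The conditional differential entropy of $Y$ given $X$ is therefore at most $\frac12\log(2\pi eH)$, and
$$I(X;Y)\ge\log N-\tfrac12\log(2\pi eH).$$
This tends to infinity with $N$. ∎
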